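# Minimax Risk-Averse Learning under Distribution Drift: Bandit Feedback Turns a Max–Min into a Min–Max

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse learner in a changing environment must decide how much of its past to trust. We study this question for convex costs whose noise distribution drifts under a Wasserstein budget, and we determine the minimax dynamic regret for every spectral risk measure. The answer involves one explicit function $\Psi(p,m)$, the error incurred when the worst $p$-fraction of outcomes is tracked from $m$ iterations. With full information, the regret over $T$ iterations is $T\sup_p\min_m\Psi$, and this holds for all law-invariant coherent risk measures. With bandit feedback, a moderate number of samples per iteration (one is enough), and dimension $d\ge\log_2T$, it is $T\min_m\sup_p\Psi$. A similar formula holds for strongly convex costs. These rates are tight up to logarithms and polynomial factors in $d$. The two orders of optimization agree for the mean and for Conditional Value at Risk, but in general they differ by a power of $T$. For proportional hazard risk measures, we show that a gap already appears in dimension one and that the exponent of $T$ depends on the dimension.

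## 1 Introduction

Online convex optimization models a decision maker who acts repeatedly and learns from the resulting costs. In pricing, finance and control, the distribution of these costs drifts, so old observations gradually become misleading. For the expected cost, the price of drift is well understood. With $T$ iterations and variation budget $V$, the minimax dynamic regret has order $T^{2/3}V^{1/3}$ [2]. The exponents remain the same when the learner sees only noisy cost values [3, 4].

Rare large costs often matter more than the average. The objective is then a risk measure, such as Conditional Value at Risk (CVaR) [5] or a mixture of CVaRs at different levels. These mixtures are the spectral risk measures [6]. They include the proportional hazard measures used in insurance [7].

Wang et al. [1] formulated CVaR learning under a budget $V_D$ on the Wasserstein variation of the noise distribution. Their restarted zeroth-order method has regret $\tilde O(T^{4/5}V_D^{1/5})$ for convex costs and $\tilde O(T^{3/4}V_D^{1/4})$ for strongly convex costs, using polynomially many samples per iteration. Their analysis rests on two properties of CVaR: its sensitivity to sampling error and its sensitivity to Wasserstein shifts. We ask what the best possible regret is for a given risk measure, and whether these two sensitivities determine it.

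### 1.1 Our Contributions

Let $\phi(p)$ be the risk of a cost that equals one with probability $p$ and zero otherwise. With $n$ samples per iteration, define
$$\Psi(p,m)=\phi(p)\min\Big\{1,\ \frac1{\sqrt{nmp}}+\frac{mV_D}{pT}\Big\}.$$

1. **Full information.** For every law-invariant coherent risk measure, the minimax regret is $T\sup_p\min_m\Psi(p,m)$ (Theorem 1). The optimal algorithm uses a different memory length for each tail level.
2. **Bandit feedback.** For every spectral risk measure and $d\ge\log_2T$, the minimax regret is $T\min_m\sup_p\Psi(p,m)$ (Theorem 2). Theorem 3 gives the corresponding formula for strongly convex costs.
3. **Dimension.** For a range of proportional hazard measures, bandit feedback costs a power of $T$ in every dimension. Moreover, dimension one has a strictly smaller regret exponent than large fixed dimensions (Theorem 4).

The gap has a simple source. Changes in the far tail are cheap in Wasserstein distance, while the body of the distribution is slow to estimate. Cheap tail changes can keep moving the optimal action to places where a bandit learner has not yet measured the body.

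**Table 1.** The exponent $e$ in the minimax regret $T^{1-e}V_D^{e}$, for $n=1$ and $1\le V_D\le T$. The bandit columns assume $d\ge\log_2T$.

| Risk measure | Full information | Bandit, convex | Bandit, strongly convex |
|---|---|---|---|
| CVaR at a fixed level | $1/3$ | $1/3$ | $1/3$ |
| $\phi(p)=p^\kappa$, $\frac23\le\kappa\le1$ | $1/3$ | $\frac{\kappa}{2\kappa+1}$ | $\frac{2\kappa}{5\kappa+1}$ |
| $\phi(p)=p^\kappa$, $\frac12\le\kappa\le\frac23$ | $\kappa/2$ | $\frac{\kappa}{2\kappa+1}$ | $\frac{2\kappa}{5\kappa+1}$ |
| $\phi(p)=p^\kappa$, $0<\kappa\le\frac12$ | $\kappa/2$ | $\kappa/2$ | $\frac{2\kappa}{3\kappa+2}$ |

### 1.2 Related Works

The closest works are [1] and its sequel [8], which allows the CVaR level to vary. The sequel obtains the exponent $2/3$ from gradients under a density assumption, and $4/5$ from cost values. Cardoso and Xu [9] obtain $\sqrt T$ regret for stationary convex CVaR bandits, and also treat spectral measures on finite scenario sets. They add the Rockafellar–Uryasev threshold to the decision variable. In view of that device and [4], the CVaR row of Table 1 is expected. Our contribution is the characterization across risk measures and the separations that it reveals.

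Wasserstein continuity of risk measures is used for concentration in [10]. Piecewise stationary risk-averse bandits with finitely many arms are studied in [11]. The papers [12, 13] select a window or a weighting of past data for risk forecasting and for robust optimization.

Several of our tools are borrowed. Restarts and blockwise lower bounds follow [2]. Algorithm 2 descends from the zeroth-order cutting-plane methods in [9, 14, 15, 16], which include the idea of moving uphill until a cut is available. Its gradient estimate follows [17], and the interval search in Section 4 adapts [15]. Perturbing a paraboloid on disjoint caps is classical [18], as is the use of independent hidden signs [19]. The new ingredients are the memory lengths that depend on the tail level, and the lower bound in which one tail level steers the learner while another hides information.

### 1.3 Outlines

Section 2 defines the problem, and Section 3 proves the minimax formulas. Section 4 treats examples and the role of the dimension. Section 5 concludes. The lemmas are proved in the Appendix.

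**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathbf e_i$ is the $i$th unit vector. The letter $c$ denotes a positive absolute constant, and $\gamma\in(0,1)$ is a failure probability. The notation $\tilde O$ hides absolute constants and polylogarithmic factors in $n,T,d,1/\gamma,L_0D_x$ and $D_x/r$. No hidden factor depends on the risk measure.

## 2 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. It contains a ball of radius $r$ and lies in a known ball of radius $D_x$. The cost is $J:\mathcal X\times\Xi\to[0,1]$, where $\Xi$ is a complete separable metric space. We assume $T\ge2$.

### 2.1 Risk measures

Let $Y\in[0,1]$ have survival function $S(y)=\mathbb P(Y>y)$. The mean of its worst $\alpha$-fraction is
$$\mathrm{CVaR}_\alpha[Y]=\int_0^1\min\{1,S(y)/\alpha\}\,dy.\tag{1}$$
We consider risk measures of the form
$$\rho[Y]=\sup_{\mu\in\mathcal M}\int\mathrm{CVaR}_\alpha[Y]\,\mu(d\alpha),\tag{2}$$
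where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$. By Kusuoka's theorem, these are exactly the law-invariant coherent risk measures on an atomless space [20]. In particular, $\rho$ is monotone, convex, positively homogeneous and translation equivariant. It is *spectral* if $\mathcal M$ can be taken to be a singleton.

For $p\ge0$, let
$$\phi_\mu(p)=\int\min\{1,p/\alpha\}\,\mu(d\alpha),\qquad \phi(p)=\sup_{\mu\in\mathcal M}\phi_\mu(p).$$
The function $\phi$ is nondecreasing, $\phi(1)=1$, and
$$\phi(\lambda p)\le\lambda\phi(p)\ \text{ for }\lambda\ge1,\qquad \mu((0,p])\le\phi(p)\ \text{ for }\mu\in\mathcal M.\tag{3}$$

### 2.2 Non-stationary distribution

Unknown distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\Xi$ are fixed in advance. For an interval $\mathcal T$ of iterations, let $w(\mathcal T)$ be the sum of the Wasserstein distances $W_1(\mathcal D_{t-1},\mathcal D_t)$ over consecutive pairs in $\mathcal T$.

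**Assumption 1.** We have $w([1,T])\le V_D$ for a known $V_D>0$.

We write $v=V_D/T$.

### 2.3 Problem statement

**Assumption 2.** The cost $J(x,\xi)$ is convex and $L_0$-Lipschitz in $x$, and $1$-Lipschitz in $\xi$.

Let $C_t(x)=\rho[J(x,\xi_t)]$ with $\xi_t\sim\mathcal D_t$.

**Lemma 1.** Each $C_t$ is convex and $L_0$-Lipschitz. It is $\nu$-strongly convex if every $J(\cdot,\xi)$ is. Moreover, $|C_s(x)-C_t(x)|\le\phi(W_1(\mathcal D_s,\mathcal D_t))$.

At iteration $t$, the learner chooses $x_t\in\mathcal X$. Then $\xi_t^1,\dots,\xi_t^n$ are drawn independently from $\mathcal D_t$. With *full information*, the learner knows $J$ and observes these samples. With *bandit feedback*, which is the model of [1], it observes only the values $J(x_t,\xi_t^i)$. The dynamic regret is
$$\mathrm{DR}(T)=\sum_{t=1}^T\Big(C_t(x_t)-\min_{x\in\mathcal X}C_t(x)\Big).$$
We call $B$ a *lower bound* if every randomized algorithm has $\mathbb E\,\mathrm{DR}(T)\ge B$ on some instance with $\mathcal X=[0,1]^d$ and $L_0=1$, even when $J$ is known.

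For $p\in(0,1]$ and $m\in\{1,\dots,T\}$, define
$$\Psi(p,m)=\phi(p)\min\big\{\chi(p),\ (nmp)^{-1/2}+mv/p\big\}.$$
We take $\chi\equiv1$ except in the strongly convex case, where $\chi=\phi$. Set
$$\underline\Psi=\sup_p\min_m\Psi(p,m),\qquad\overline\Psi=\min_m\sup_p\Psi(p,m),$$
and write $\overline\Psi_{\rm sc}$ for the second quantity when $\chi=\phi$.

## 3 Main Result

All of our algorithms use the same estimator. Let $H=\lceil\log_2(nT)\rceil$ and $p_j=2^{-j}$. Divide the tail levels into the bands $\mathcal I_j=(p_{j+1},p_j]$ for $0\le j<H$, and $\mathcal I_H=(0,p_H]$. Given a sample $\mathbf Y_j$ of costs for each band, define
$$\hat\rho(\mathbf Y_0,\dots,\mathbf Y_H)=\sup_{\mu\in\mathcal M}\sum_{j=0}^H\int_{\mathcal I_j}\mathrm{CVaR}_\alpha[\mathbf Y_j]\,\mu(d\alpha).\tag{4}$$
Here CVaR is applied to the empirical distribution, and is zero for an empty sample. For a confidence parameter $\Lambda\ge1$, put
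$$\sigma_j(k)=10\sqrt\Lambda\,\phi(p_j)\min\{1,(nkp_j)^{-1/2}\},\qquad\beta_j(w)=2\phi(p_j)\min\{1,w/p_j\}.$$
The function $\sqrt k\,\sigma_j(k)$ is nondecreasing. The function $\beta_j$ is concave, and $\beta_j(w)\le2\phi(w)$ by (3).

**Lemma 2.** Fix an iteration $s$ and a point $x$ determined before the noise at $s$ is drawn. Select iterations $u\ge s$, each before its own noise is drawn. With probability at least $1-4(nT)^2e^{-\Lambda}$, the following holds for all $k,t,j$ and $\alpha\in\mathcal I_j$. If $\mathbf Y$ consists of the values $J(x,\xi_u^i)$ from the first $k$ selected iterations, and $W_1(\mathcal D_u,\mathcal D_t)\le w$ for those iterations, then
$$\phi(p_j)\,\big|\mathrm{CVaR}_\alpha[\mathbf Y]-\mathrm{CVaR}_\alpha[J(x,\xi_t)]\big|\le\sigma_j(k)+\beta_j(w).$$

If each $\mathbf Y_j$ satisfies this inequality with parameters $k_j,w_j$, then (3) gives
$$|\hat\rho(\mathbf Y_0,\dots,\mathbf Y_H)-C_t(x)|\le\sum_j\big(\sigma_j(k_j)+\beta_j(w_j)\big).\tag{5}$$

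The lower bounds use the Hellinger distance $\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}$ and the following testing inequality.

**Lemma 3.** Let $\theta$ be a uniform sign, and let observations be collected sequentially. Suppose that, given the past, the two possible laws of the next observation have Hellinger distance at most $\mathsf h$. Let $N$ count the observations at which these laws differ. Then every guess of $\theta$ is wrong with probability at least $\frac12(1-\mathsf h\sqrt{2\mathbb EN})$.

Throughout, $U$ is uniform on $[0,1]$, and $Z$ is independent of $U$ with density $16\sin^2(8\pi z)$ on $[1/4,3/8]$. The square root of this density vanishes at both endpoints, and its derivative has $L^2$ norm $8\pi$. Hence
$$\text{shifting $Z$ by $a$ on the event $\{U\le p\}$ gives Hellinger distance at most }26|a|\sqrt p.\tag{6}$$

### 3.1 Full-information case

**Algorithm 1: One memory length per tail level**

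1. For each $j$, choose $m_j\in\arg\min_m\Psi(p_j,m)$. Choose $x_1$ arbitrarily.
2. At iteration $t\ge2$, let $\mathbf Y_j(x)$ consist of the values $J(x,\xi_u^i)$ from the last $\min\{m_j,t-1\}$ iterations.
3. Play a minimizer of $\hat C_t(x)=\hat\rho(\mathbf Y_0(x),\dots,\mathbf Y_H(x))$.

The function $\hat C_t$ is a supremum of averages of empirical CVaRs. It is therefore convex and $L_0$-Lipschitz.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\rho$ have the form (2).

1. Algorithm 1 achieves $\mathrm{DR}(T)=\tilde O(1+\sqrt d\,T\underline\Psi)$ with probability at least $1-\gamma$.
2. With full information, $c(1+T\underline\Psi)$ is a lower bound in every dimension.

*Proof.* 1) Take a $1/(L_0T)$-net of $\mathcal X$ with at most $(1+2D_xL_0T)^d$ points. Apply Lemma 2 to each net point and each starting iteration. A choice $\Lambda=\tilde O(d)$ makes the total failure probability at most $\gamma$.

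Let $k_{j,t}=\min\{m_j,t-1\}$ and $w_{j,t}=w([t-k_{j,t},t])$. For $t\ge2$, the regret at iteration $t$ is at most $2\|\hat C_t-C_t\|_\infty$. Thus (5) gives
$$\mathrm{DR}(T)\le5+2\sum_j\sum_{t\ge2}\big(\sigma_j(k_{j,t})+\beta_j(w_{j,t})\big).$$
Since $\sigma_j(k)\le\sigma_j(m_j)\sqrt{m_j/k}$ for $1\le k\le m_j$, we have $\sum_t\sigma_j(k_{j,t})\le3T\sigma_j(m_j)$. Each Wasserstein increment occurs in at most $m_j$ windows, so concavity gives $\sum_t\beta_j(w_{j,t})\le T\beta_j(m_jv)$. Both sums are $O(\sqrt\Lambda\,T\Psi(p_j,m_j))$, and $\Psi(p_j,m_j)\le\underline\Psi$.

2) The constant term is forced at the first iteration by $J(x,\xi)=|x_1-\xi|$ with an unknown constant $\xi\in\{0,1\}$. Here $x_1$ denotes the first coordinate of $x$.

For the main term, fix $p$ and put $\epsilon=\min_m\Psi(p,m)/\phi(p)$. Let $m$ be the smallest integer in $[1,T]$ with $mv/p\ge\epsilon/2$, or $m=T$ if there is none. If $m\ge2$, then $(m-1)v/p<\epsilon/2$, so $(n(m-1)p)^{-1/2}\ge\epsilon/2$. In all cases,
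$$n(m-1)p\,\epsilon^2\le4.\tag{7}$$

Divide time into blocks of length $m$, and give each block an independent uniform sign $\theta$. With $a=\epsilon/200$, let the noise in that block be
$$\xi=\mathbf 1\{U\le p\}\big(Z+a\mathbf 1\{\theta=1\}\big).$$
Either there is one block, or there are at most $T/m$ changes, each of size at most $pa\le mv$. Thus Assumption 1 holds.

Let $\rho_+$ and $\rho_-$ be the two possible risks of $\xi$. Since $Z+a\ge(1+a)Z$ and $Z\ge1/4$, we have $\rho_+-\rho_-\ge a\rho_-\ge a\phi(p)/4$. Choose
$$J(x,\xi)=x_1\xi+(1-x_1)(\rho_++\rho_-)/2.$$
Then $C_t$ is affine in $x_1$ with slope $\theta(\rho_+-\rho_-)/2$. Playing in the wrong half of $[0,1]$ costs at least $a\phi(p)/16$.

Each decision is preceded by at most $n(m-1)$ observations that depend on the current sign. By (6), (7) and Lemma 3, it lies in the wrong half with probability at least $1/4$. The expected regret is therefore at least $Ta\phi(p)/64$. Choosing $p$ with $\min_m\Psi(p,m)\ge\underline\Psi/2$ finishes the proof. ∎

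### 3.2 Convex case with bandit feedback

From now on we assume the sampling condition
$$n\le T,\qquad n\,\phi(nv)\le1.\tag{8}$$
It always holds for $n=1$. We separate the sampling error and the drift error by writing
$$\Psi_1(m)=\sup_p\phi(p)\min\{\chi(p),(nmp)^{-1/2}\},\qquad\Psi_2(m)=\sup_p\phi(p)\min\{\chi(p),mv/p\}.$$
For $\chi\equiv1$, (3) gives $\Psi_2(m)=\phi(mv)$.

**Lemma 4.** For either choice of $\chi$, there is a largest $\Delta_T\le T$ with $\Psi_2(\Delta_T)\le\Psi_1(\Delta_T)$. The number $\epsilon_*=\Psi_1(\Delta_T)$ satisfies $1/\Delta_T\le\epsilon_*$ and $\overline\Psi/2\le\epsilon_*\le3\overline\Psi$. If $\Delta_T<T$, then $\Psi_2(\Delta_T)\ge\epsilon_*/3$.

Algorithm 2 bisects on the optimal value and tests each candidate value with the ellipsoid method. It estimates the excess risk of a point only to relative accuracy, so it leaves bad points quickly.

We use the shallow-cut step of the ellipsoid method [21, Section 3.3]. In coordinates where an ellipsoid $E$ is the unit ball, suppose that the boundary of a halfspace passes within $1/(2d)$ of the origin. One can then compute an ellipsoid that contains their intersection and has volume at most $e^{-1/(20d)}\operatorname{vol}(E)$. To *cut* $E$ is to replace it by this ellipsoid.

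Put $\Lambda=\ln(6dn^2T^3/\gamma)$, $\sigma=\sum_j\sigma_j$, and
$$\delta_1=\frac1{2d(1+\log_2T)},\qquad G=\frac{12\sqrt d}{\delta_1},\qquad\delta_2=\frac1{8G\sqrt d},\qquad\eta=\frac{\delta_2}{64\sqrt d},$$
$$M=\lceil128dG^2\Lambda\rceil,\qquad K=\lceil20d^2\ln(TD_x/r)\rceil+1.$$

**Algorithm 2: Restarted search with relative accuracy**

Every $\Delta$ iterations, abandon the current work and start a new batch. Set $[l,u]=[0,1]$ and choose any incumbent point in $\mathcal X$. Run stages while $\varepsilon:=(u-l)/8\ge1/T$. Then play the incumbent until the batch ends.

*Stage.* Set $\lambda=(l+u)/2$, and let $E$ be the known ball containing $\mathcal X$. Perform $K$ cutting steps. If any query returns a value at most $\varepsilon$, stop the stage, make the queried point the incumbent, and set $u=\lambda+2\varepsilon$. If all $K$ steps finish, set $l=\lambda-2\varepsilon$.

*Query at $x$.* Play $x$ repeatedly. After $k$ plays, let $\hat h$ be the empirical risk of the $nk$ observed costs, minus $\lambda$. Return $\hat h$ as soon as $\sigma(k)\le\eta\max\{\varepsilon,\hat h\}$.

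*Cutting step.* Use coordinates in which $E$ is the unit ball. If a point about to be queried lies outside $\mathcal X$, end the step by cutting with a halfspace that contains $\mathcal X$ and has this point on its boundary.

1. Query $y=0$ and call the answer $R$.
2. Query the points $y\pm\delta_1\mathbf e_i$. If an answer exceeds $2R$, replace $(y,R)$ by that point and answer, and repeat this item.
3. Draw $M$ independent uniform points from the cube $y+[-\delta_2,\delta_2]^d$. For each point and each $i$, query the two points obtained by setting its $i$th coordinate to $y_i\pm\delta_2$. Let $\hat g_i$ be the average of the $M$ difference quotients.
4. Cut with $\{x:\langle\hat g,x-y\rangle\le0\}$. If $\hat g=0$, use any halfspace with $y$ on its boundary.

The algorithm makes polynomially many arithmetic operations, separation calls for $\mathcal X$, and evaluations of $\rho$ on finite samples.

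**Lemma 5.** For every $\rho$ of the form (2) and every $\Delta\le T$, with probability at least $1-\gamma$, Algorithm 2 satisfies
$$\mathrm{DR}(T)=\tilde O\Big(d^{10}\,T\big(1/\Delta+\Psi_1(\Delta)+\Psi_2(\Delta)\big)\Big),$$
where $\chi\equiv1$.

The next lemma is the core of all our bandit lower bounds. Its instance divides a cube of side $\tau$ into $k^d$ cells. An event of probability $p$ carries a hidden sign in each cell. A rarer event, of probability $q$, determines which cell contains the optimum.

**Lemma 6.** Let $\rho$ be spectral and $c_0=1/400$. Take positive integers $m\le T$ and $k$, and reals $0<q\le p\le1$, $0<\tau\le1$ and $0\le\nu\le1/(2d)$. Suppose that $\epsilon\ge2\nu d\tau^2$ satisfies

- (a) $\epsilon\le c_0\,\phi(p)/\sqrt{nmp}$;
- (b) $\epsilon\le c_0\,\tau\phi(q)/(dk^2)$;
- (c) $\epsilon\le c_0\,\phi(q)\,mv/(qdk^2)$, unless $m=T$;
- (d) $\epsilon\le c_0\,\phi(p)\,mk^dv/p$, unless $k^d\ge T$.

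Then $T\epsilon/32$ is a lower bound for bandit feedback with $\nu$-strongly convex costs.

**Theorem 2.** Let Assumptions 1 and 2 and condition (8) hold.

1. For every $\rho$ of the form (2), Algorithm 2 with $\Delta=\Delta_T$ achieves $\mathrm{DR}(T)=\tilde O(d^{10}\,T\overline\Psi)$ with probability at least $1-\gamma$.
2. For every spectral $\rho$, the quantity $c\,T\overline\Psi/(d\,T^{2/d})$ is a lower bound for bandit feedback.

In particular, the bounds match up to logarithms and a polynomial in $d$ when $d\ge\log_2T$.

*Proof.* Part 1 follows from Lemmas 4 and 5.

For part 2, take $m=\Delta_T$ and $k=\lceil T^{1/d}\rceil$, so that (d) is not needed. Choose $p$ with
$$\phi(p)\min\{\chi(p),(nmp)^{-1/2}\}\ge\epsilon_*/2.$$
If $m=T$, set $q=p$. Otherwise, Lemma 4 provides $q'$ with $\phi(q')\min\{\chi(q'),mv/q'\}\ge\epsilon_*/4$, and we set $q=\min\{p,q'\}$. Since $\phi(q)/q$ is nonincreasing in $q$,
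$$\frac{\phi(p)}{\sqrt{nmp}}\ge\frac{\epsilon_*}2,\qquad\phi(q)\chi(q)\ge\frac{\epsilon_*}4,\qquad\frac{\phi(q)\,mv}q\ge\frac{\epsilon_*}4\ \text{ unless }m=T.\tag{9}$$
This derivation is valid for both choices of $\chi$. For $\chi\equiv1$, Lemma 6 applies with $\tau=1$, $\nu=0$ and $\epsilon=c_0\epsilon_*/(4dk^2)$. Finally, $k\le2T^{1/d}$ and $\epsilon_*\ge\overline\Psi/2$. ∎

**Remark 1.** The two sensitivities behind the analysis in [1] correspond to $\Psi_1$ and $\Psi_2$. By Theorem 2, they determine the bandit regret in high dimension, and a single restart period is then optimal. With full information, it also matters whether the two suprema are attained at the same tail level.

**Remark 2.** Fix $d$ and $\rho$, and let $n=1$ and $V_D=o(T)$. In either feedback model, sublinear regret is possible exactly when $\phi(0+)=0$. Indeed, $\underline\Psi\ge\phi(0+)$. Conversely, $\phi(0+)=0$ implies $\Psi_1(m)\to0$ as $m\to\infty$, and $\phi(mv)\to0$ for each fixed $m$.

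### 3.3 Strongly convex case with bandit feedback

**Assumption 3.** Every $J(\cdot,\xi)$ is $\nu$-strongly convex, with $\nu>0$.

Strong convexity lets the learner ignore the tail below level $p$ at a cost of order $\phi(p)^2$ instead of $\phi(p)$. The next theorem shows that this is its only benefit in high dimension.

**Theorem 3.** Let Assumptions 1–3 and condition (8) hold, and let $\rho$ be spectral.

1. Algorithm 2, applied to a truncation of $\rho$, achieves $\mathrm{DR}(T)=\tilde O\big((d^{10}+L_0^2/\nu)\,T\overline\Psi_{\rm sc}\big)$ with probability at least $1-\gamma$.
2. For $\nu=1/(2d)$, the quantity $c\,T\overline\Psi_{\rm sc}/(d^2T^{4/d})$ is a lower bound for bandit feedback.

*Proof.* Take $\Delta_T$ and $\epsilon_*$ from Lemma 4 with $\chi=\phi$.

1) The claim is trivial if $\epsilon_*\ge1/2$. Otherwise, since $\phi=\phi_\mu$ is continuous and vanishes at zero, choose $p_0$ with $\phi(p_0)^2=2\epsilon_*$. Define
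$$\tilde\rho=\int\mathrm{CVaR}_{\max\{\alpha,p_0\}}\,\mu(d\alpha).$$
Its function $\tilde\phi$ equals $\phi$ on $[p_0,1]$ and is linear on $[0,p_0]$. For $p\ge p_0$ we have $\phi(p)^2>\epsilon_*$. The inequalities $\Psi_2(\Delta_T)\le\Psi_1(\Delta_T)=\epsilon_*$ therefore give
$$\tilde\phi(p)/\sqrt{n\Delta_Tp}\le\epsilon_*,\qquad\tilde\phi(p)\,\Delta_Tv/p\le\epsilon_*.$$
By linearity, these also hold for $p<p_0$. By Lemma 5, running Algorithm 2 with $\tilde\rho$ and $\Delta_T$ gives regret $\tilde O(d^{10}T\epsilon_*)$ for the corresponding objectives $\tilde C_t$.

By (3), the difference $C_t-\tilde C_t$ is Lipschitz with constant $L'=2L_0\phi(p_0)$. Let $\tilde x$ minimize $\tilde C_t$. For every $y\in\mathcal X$, strong convexity gives
$$L'\|y-\tilde x\|\le\frac\nu2\|y-\tilde x\|^2+\frac{L'^2}{2\nu}\le\tilde C_t(y)-\tilde C_t(\tilde x)+\frac{L'^2}{2\nu}.$$
Apply this to $x_t$ and to a minimizer of $C_t$. We obtain
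$$C_t(x_t)-\min C_t\le2\big(\tilde C_t(x_t)-\min\tilde C_t\big)+8L_0^2\epsilon_*/\nu.$$
Summing over $t$ proves part 1.

2) Choose $m,k,p,q$ as in the proof of Theorem 2. Now (9) gives $\phi(q)^2\ge\epsilon_*/4$. Lemma 6 applies with $\epsilon=c_0^2\epsilon_*/(4d^2k^4)$, $\tau=\sqrt\epsilon$ and $\nu=1/(2d)$. ∎

## 4 Examples

**CVaR.** Here $\phi(p)=\min\{1,p/\alpha\}$, and $p=\alpha$ maximizes $\Psi(p,m)$ for every $m$ and both choices of $\chi$. Hence
$$\underline\Psi=\overline\Psi=\overline\Psi_{\rm sc}\asymp\min\Big\{1,\ \Big(\frac v{n\alpha^2}\Big)^{1/3}+\frac v\alpha+\frac1{\sqrt{\alpha nT}}\Big\}.$$
For $1\le V_D\le T$, one sample per iteration thus gives regret $\tilde O(d^{10}\alpha^{-2/3}T^{2/3}V_D^{1/3})$. This improves both exponents of $T$ in [1].

**Proportional hazard risk.** The spectral measure $\rho[Y]=\int_0^1S(y)^\kappa\,dy$, with $0<\kappa\le1$, has $\phi(p)=p^\kappa$ on $[0,1]$. Let $n=1$ and $1\le V_D\le T$. Then
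$$\underline\Psi\asymp\sup_pp^\kappa\min\{1,(v/p^2)^{1/3}\}=v^{\min\{1/3,\,\kappa/2\}}.$$
For $mv\le1$, the convex case has $\Psi_1(m)=m^{-\min\{1/2,\kappa\}}$ and $\Psi_2(m)=(mv)^\kappa$. The strongly convex case has $\Psi_1(m)=m^{-\min\{1/2,\,2\kappa/(2\kappa+1)\}}$ and $\Psi_2(m)=(mv)^{2\kappa/(1+\kappa)}$. Balancing these terms gives Table 1.

We next show that the feedback gap persists in small dimension, and that some condition on $d$ is necessary for the bounds in Theorem 2 to match.

**Theorem 4.** Consider proportional hazard risk with $2/3\le\kappa<1$ and bandit feedback. Let Assumptions 1 and 2 hold, with $n=1$ and $1\le V_D\le T$.

1. In every dimension, $c\,Tv^{e_d}/d$ is a lower bound, where
$$e_d=\frac{2+\kappa d}{6+(2\kappa+1)d}<\frac13.$$
2. For $\mathcal X=[0,1]$, some algorithm achieves $\mathrm{DR}(T)=\tilde O(Tv^{1/(4-\kappa)})$ with probability at least $1-\gamma$.

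*Proof.* 1) Put $b=v^{e_d}$, $m=\lfloor b^{-2}\rfloor$ and $q=mv$. Then $1\le m\le T$ and $q\le1$. The definition of $e_d$ gives
$$k_0:=(b^3/v)^{1/d}=\big((v/b^2)^\kappa/b\big)^{1/2}\ge1.$$
With $k=\lceil k_0\rceil$, we have $m^{-1/2}\ge b$, $q^\kappa/k^2\ge b/8$ and $mk^dv\ge b/2$. Apply Lemma 6 with $p=\tau=1$, $\nu=0$ and $\epsilon=c_0b/(8d)$.

2) *Estimates.* Put $\epsilon=v^{1/(4-\kappa)}\ge1/T$. Let $m_j$ be the largest power of two not exceeding
$$\epsilon\max\{p_j,\epsilon^{1/\kappa}\}^{1-\kappa}/v.$$
Then $1\le m_j\le T$, $(m_jv)^\kappa\ge\epsilon/2$ and $\beta_j(m_jv)\le2\epsilon$. Divide time into $j$-epochs of length $m_j$. These partitions become finer as $j$ increases.

At iteration $t$, define $\hat C_t(x)$ by (4), using for band $j$ the $k_j(x)$ costs already observed at $x$ in the current $j$-epoch. Let $W_t(x)=\sum_j\sigma_j(k_j(x))$. Let $B_t=\sum_j\beta_j(w(\mathcal T_{j,t}))$, where $\mathcal T_{j,t}$ is the $j$-epoch containing $t$. Concavity gives $\sum_tB_t=\tilde O(T\epsilon)$.

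The algorithm will use a fixed grid of $O(1+L_0T)$ points. By Lemma 2 with $\Lambda=\tilde O(1)$, with probability at least $1-\gamma$ we have $|\hat C_t-C_t|\le W_t+B_t$ on this grid for all $t$.

*Algorithm.* At each iteration, start with $I=[0,1]$ and mesh $\omega=1/4$. The *probes* are the multiples of $\omega$ in the interior of $I$. Let $W$ be the largest value of $W_t$ at a probe.

- If $4\omega L_0>1/T$ and two probe estimates differ by more than $2W$, delete the end cell of $I$ on the side of the higher estimate. If three cells remain, halve $\omega$. Then repeat with the new probes.
- Otherwise, play a probe at which $W_t=W$.

There are always between three and five probes, and there are $\tilde O(1)$ deletions.

*Regret at one iteration.* Suppose that a deletion uses probes $x'<x''$, with the higher estimate at $x'$. The other case is symmetric. Then $C_t(x')\ge C_t(x'')-2B_t$. Every deleted point $y$ has $0\le x'-y\le4(x''-x')$, so convexity gives $C_t(y)\ge C_t(x')-8B_t$. Since $x'$ survives this deletion, the final interval satisfies
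$$\min_IC_t\le\min C_t+B_t',\qquad B'_t=\tilde O(B_t).$$

Let $s_t$ be the oscillation of $C_t$ on the final probes. Every point of $I$ has two adjacent probes on one side of it, with the nearer one within distance $\omega$. By convexity, $\min_IC_t$ is at least the smallest probe value minus $s_t$. The regret is therefore at most $2s_t+B'_t$.

Call $t$ *costly* if $s_t>\epsilon$. At such an iteration $4\omega L_0\ge s_t>1/T$, so the stopping rule gives $s_t\le4W_t(x_t)+2B_t$. It remains to bound, for each $j$, the sum of $\sigma_j(k_j(x_t))$ over costly iterations. This sum is $\tilde O(T\epsilon)$ if $p_j^\kappa\le\epsilon$, so assume $p_j^\kappa>\epsilon$.

*Counting distinct actions.* Fix a $j$-epoch $\mathcal T$, and let $f$ be its first objective. Put
$$\zeta=\phi(w(\mathcal T))+\max_{t\in\mathcal T}B_t',\qquad\mathcal K=\{x:f(x)\le\min f+3\zeta\}.$$
By Lemma 1, every final interval in this epoch meets $\mathcal K$, and every $C_t$ in the epoch has oscillation at most $5\zeta$ on $\mathcal K$. Suppose that $I$ is farther than $20\omega\zeta/\epsilon$ from both endpoints of $\mathcal K$. Then $I\subset\mathcal K$, and convexity makes $C_t$ Lipschitz on $I$ with constant $\epsilon/(4\omega)$. Thus $t$ is not costly.

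Counting over all meshes, the costly iterations of the epoch use $N=\tilde O(1+\zeta/\epsilon)$ distinct actions. We have $\sigma_j(k)=\tilde O\big(p_j^{\kappa-1/2}/\sqrt{k+1}\big)$. By Cauchy–Schwarz, the epoch contributes $\tilde O\big(p_j^{\kappa-1/2}\sqrt{Nm_j}\big)$.

*Summation.* The terms of $B_t$ from bands $i\le j$ are constant on $\mathcal T$, and each has average $O(\epsilon)$ over the $j$-epochs. Each remaining term is at most $2\phi(w(\mathcal T))$. By concavity, the average of $N$ over the $j$-epochs is $\tilde O((m_jv)^\kappa/\epsilon)$. Hence band $j$ contributes
$$\tilde O\Bigg(T\sqrt{\frac{p_j^{2\kappa-1}(m_jv)^\kappa}{\epsilon\,m_j}}\Bigg)=\tilde O\Big(T\sqrt{v\,\epsilon^{\kappa-2}\,p_j^{4\kappa-\kappa^2-2}}\Big)=\tilde O(T\epsilon).$$
The last step uses $4\kappa-\kappa^2-2>0$ and $v=\epsilon^{4-\kappa}$. ∎

**Remark 3.** We have $e_d<1/(4-\kappa)$ whenever $d>2/(1-\kappa)$. For example, take $\kappa=2/3$ and $V_D=1$. The exponent of $T$ in the minimax regret is $2/3$ with full information. With bandit feedback, it lies in $[0.68,0.70]$ for $d=1$, exceeds $0.70$ for every $d\ge7$, and tends to $5/7$ as $d\to\infty$.

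## 5 Conclusions

The risk of a single Bernoulli loss determines how well a spectral risk measure can be minimized under Wasserstein drift. Full information allows each tail level its own memory length. In high dimension, a bandit learner can do no better than to use one memory length for all levels. The difference vanishes for the mean and for CVaR, but it is polynomial for other standard risk measures.

Several questions remain open. We bound the bandit exponent in each fixed dimension but do not determine it in general. The bandit lower bounds use spectrality and a function-valued noise variable. The algorithms require $V_D$, the matching bandit bounds require (8), and the factor $d^{10}$ is not optimized.

## 6 Appendix

*Proof of Lemma 1.* Convexity follows from monotonicity and convexity of $\rho$. The Lipschitz bound follows from monotonicity and translation equivariance. For strong convexity, apply the convex case to $J-\frac\nu2\|x\|^2$.

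Let $S_t$ be the survival function of $J(x,\xi_t)$. The integral $\int|S_s-S_t|$ is the $W_1$ distance between the two cost distributions. Since $J(x,\cdot)$ is $1$-Lipschitz,
$$\int_0^1|S_s-S_t|\,dy\le W_1(\mathcal D_s,\mathcal D_t).\tag{10}$$
By (1), $C_t(x)=\sup_\mu\int_0^1\phi_\mu(S_t)\,dy$. Each $\phi_\mu$ is concave and nondecreasing, and vanishes at zero. Hence $|\phi_\mu(S_s)-\phi_\mu(S_t)|\le\phi_\mu(|S_s-S_t|)$. Jensen's inequality and (10) finish the proof. ∎

*Proof of Lemma 2.* Fix $y\in\{i/(nT):0\le i<nT\}$. Let $\hat\Sigma$ count the selected values exceeding $y$ so far, and let $\Sigma$ be the sum of the corresponding conditional probabilities. For $|\lambda|\le1$, the inequality $e^\lambda\le1+\lambda+\lambda^2$ shows that $\exp(\lambda(\hat\Sigma-\Sigma)-\lambda^2\Sigma)$ is a supermartingale.

Apply the maximal inequality to all these $y$ and all $\lambda=\pm2^{-i}$ with $0\le i\le H$. Outside an event of probability at most $4(nT)^2e^{-\Lambda}$, at all times,
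$$|\hat\Sigma-\Sigma|\le|\lambda|\Sigma+\Lambda/|\lambda|.$$
If $\Sigma<\Lambda$, take $|\lambda|=1$. Otherwise, take $|\lambda|$ between $\frac12\sqrt{\Lambda/\Sigma}$ and $\sqrt{\Lambda/\Sigma}$. In both cases, $|\sqrt{\hat\Sigma}-\sqrt\Sigma|\le3\sqrt\Lambda$.

Let $k\ge1$, and compare $\mathbf Y$ with the uniform mixture of the $k$ selected cost distributions. The map $z\mapsto\min\{1,z^2/\alpha\}$ is $2/\sqrt\alpha$-Lipschitz. The two integrands in (1) therefore differ by at most $6\sqrt{\Lambda/(nk\alpha)}$ on the grid. Both are nonincreasing, so each left Riemann sum exceeds its integral by an amount in $[0,1/(nT)]$. Together with (10), this bounds the CVaR error by
$$\min\big\{1,\ 7\sqrt{\Lambda/(nk\alpha)}+w/\alpha\big\}.$$
For $j<H$, the claim follows from $\alpha>p_j/2$. For $j=H$ or $k=0$, it follows from $\sigma_j(k)\ge\phi(p_j)$. ∎

*Proof of Lemma 3.* For two densities $p_+,p_-$ with midpoint $\bar p$,
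$$\mathrm{KL}(p_\pm\|\bar p)\le\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2.$$
Let $\mathbb P_\pm$ be the two laws of the transcript. Let $\bar{\mathbb P}$ be its law when every observation is drawn from the midpoint of its two conditional laws. The chain rule gives $\mathrm{KL}(\mathbb P_\pm\|\bar{\mathbb P})\le\mathsf h^2\,\mathbb E_\pm N$. By Pinsker's inequality, the triangle inequality and concavity of the square root, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $\mathsf h\sqrt{2\mathbb EN}$. ∎

*Proof of Lemma 4.* The function $\Psi_1$ is nonincreasing, $\Psi_2$ is nondecreasing, and
$$\max\{\Psi_1(m),\Psi_2(m)\}\le\sup_p\Psi(p,m)\le\Psi_1(m)+\Psi_2(m).$$
Taking $p=1$ gives $\Psi_1(m)\ge(nm)^{-1/2}$. By (8), $\Psi_2(n)\le\phi(nv)\le1/n\le\Psi_1(n)$. Thus $\Delta_T$ exists, $\Delta_T\ge n$, $\epsilon_*\ge1/\Delta_T$ and $\overline\Psi\le2\epsilon_*$. If $\Delta_T<T$, then
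$$2\Psi_2(\Delta_T)\ge\Psi_2(\Delta_T+1)>\Psi_1(\Delta_T+1)\ge\epsilon_*/\sqrt2,$$
so $\Psi_2(\Delta_T)\ge\epsilon_*/3$. Using $\Psi_1$ for $m\le\Delta_T$ and $\Psi_2$ for $m>\Delta_T$ gives $\overline\Psi\ge\epsilon_*/3$. ∎

*Proof of Lemma 5.* Fix a batch $\mathcal T$. Let $f$ be its first objective, $f^*=\min f$, and $\zeta=2(H+1)\phi(w(\mathcal T))$. By Lemma 1, replacing $C_t$ by $f$ changes the regret by at most $\zeta$ per iteration. Within a stage, write $h=f-\lambda$.

*Step 1: the good event.* Apply Lemma 2 with $x=x_s$ for every iteration $s$, selecting all later iterations as well. By (5), every estimate computed after $k$ plays of a query satisfies
$$|\hat h-h(x)|\le\sigma(k)+\zeta.\tag{11}$$
Item 3 of the cutting step is started at most $T$ times. Suppose that, at its start, $h$ is $GR$-Lipschitz on the cube. By Hoeffding's inequality, the $d$ averages of the exact difference quotients are then within $R/(8\sqrt d)$ of their means, except with conditional probability at most $2de^{-\Lambda}$. The total failure probability is at most $(4n^2T^3+2dT)e^{-\Lambda}\le\gamma$. We work outside these failure events.

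*Step 2: validity of the cuts.* As long as a stage continues, all answers lie in $(1/T,1]$. Item 2 therefore moves $y$ fewer than $\log_2T$ times. All examined points lie within $1/(2d)$ of the origin, so the shallow-cut step applies.

Call a stage *accurate* if $\zeta\le\eta\varepsilon$. We show that every cut in an accurate stage retains $\mathcal S=\{x\in\mathcal X:h(x)\le0\}$. This is clear for cuts at infeasible points. For the other cuts, (11) and the stopping rule show that each answer satisfies $|\hat h-h|\le2\eta\hat h$.

After item 2, we have $h(y)\ge7R/8$, and $h\le3R$ on the convex hull of the points $y\pm\delta_1\mathbf e_i$. Reflection through $y$ and convexity give $h\ge-3R$ there. The hull contains the ball of radius $\delta_1/\sqrt d$ about $y$. Hence all subgradients on the ball of half this radius have norm at most $GR$. The cube of item 3 lies in the smaller ball.

Let $Y$ be uniform on the cube, and put $\bar g=\mathbb E\nabla h(Y)$. The exact difference quotients have means $\bar g_i$. Each answer in item 3 is at most $4R$, so its error is at most $8\eta R$. This changes a quotient by at most $8\eta R/\delta_2=R/(8\sqrt d)$. By Step 1, $\|\hat g-\bar g\|\le R/4$.

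For $x\in\mathcal S\cap E$, convexity and Jensen's inequality give
$$0\ge\mathbb E\big[h(Y)+\langle\nabla h(Y),x-Y\rangle\big]\ge h(y)+\langle\bar g,x-y\rangle-GR\sqrt d\,\delta_2\ge\tfrac34R+\langle\bar g,x-y\rangle.$$
Since $\|x-y\|\le2$, we get $\langle\hat g,x-y\rangle\le-R/4$. Thus $x$ is retained. If $\hat g=0$, the same inequality shows that $\mathcal S\cap E$ is empty.

*Step 3: the bracket.* If $f^*\le\lambda-\varepsilon$, then $\mathcal S$ contains $x^*+\varepsilon(\mathcal X-x^*)$, where $x^*$ minimizes $f$. This set contains a ball of radius $r/T$, whose volume exceeds that of $E$ after $K$ cuts. An accurate stage can therefore finish all its cuts only if $f^*>\lambda-\varepsilon$. Hence accurate stages preserve the inequality $l\le f^*$.

Each stage multiplies $\varepsilon$ by $3/4$, so the accurate stages come first. At the start of the first inaccurate stage, $u\le f^*+8\zeta/\eta$. Since $u$ never increases, at all times
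$$u\le f^*+8\varepsilon+8\zeta/\eta.\tag{12}$$
By (11), the incumbent always has $f$-value at most $u+\zeta$. Playing it after the last stage costs at most $8/T+9\zeta/\eta$ per iteration.

*Step 4: the cost of queries.* Consider a query at $x$ that lasts $k\ge2$ iterations, possibly interrupted by the end of the batch. Its stopping test failed after $k-1$ plays. At that time, both $\varepsilon$ and $\hat h$ were below $\sigma(k-1)/\eta$. By (11), (12) and $\lambda\le u$,
$$f(x)-f^*\le10\big(\sigma(k-1)+\zeta\big)/\eta.$$
The function $k\sigma(k)$ is nondecreasing, and a single play costs at most one. A query of any length $k$ therefore costs at most $1+10(\Delta\sigma(\Delta)+k\zeta)/\eta$.

A batch contains $\tilde O(KdM)=\tilde O(d^7)$ queries. Also, $1/\eta=\tilde O(d^{5/2})$ and $\sigma(\Delta)=\tilde O(\Psi_1(\Delta))$. The regret of the batch is thus
$$\tilde O\Big(d^{10}\big(1+\Delta\Psi_1(\Delta)+\Delta\phi(w(\mathcal T))\big)\Big).$$
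There are at most $2T/\Delta$ batches, and (3) gives $\phi(w)\le(1+w/(\Delta v))\phi(\Delta v)$. Hence $\sum_{\mathcal T}\Delta\phi(w(\mathcal T))\le3T\Psi_2(\Delta)$. Summing over batches proves the lemma. ∎

*Proof of Lemma 6.*

*Step 1: a convex function with one hidden sign per cell.* Let $\mathcal Z=\{(2i-1)/(2k):1\le i\le k\}^d$ and $\delta=1/(4k)$. For $\theta\in\{\pm1\}^{\mathcal Z}$ and $u\in[0,1/\tau]^d$, define
$$Q(u)=\max_{y\in[0,1]^d}\big(2\langle y,u\rangle-\|y\|^2\big),\qquad\ell_z(u)=2\langle z,u\rangle-\|z\|^2+2\delta^2+\theta_z\delta(u_1-z_1),$$
$$f_\theta(u)=\max\Big\{Q(u),\ \max_{z\in\mathcal Z}\ell_z(u)\Big\},\qquad g_z(u)=\max\{-2\langle z,u\rangle,\,-2d\}.$$
The open balls $\mathcal B_z$ of radius $2\delta$ about the grid points are disjoint and lie in $[0,1]^d$. On the closure of $\mathcal B_z$,
$$Q(u)-\ell_z(u)=\|u-z\|^2-2\delta^2-\theta_z\delta(u_1-z_1).$$
The convex function $Q-\ell_z$ is negative at $z$ and nonnegative on the boundary of $\mathcal B_z$. It is therefore nonnegative outside $\mathcal B_z$. It follows that $0\le f_\theta-Q\le3\delta^2$, and that $f_\theta(u)$ depends on $\theta_z$ only for $u\in\mathcal B_z$.

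Both $f_\theta$ and $g_z$ are convex and $3\sqrt d$-Lipschitz, with $0\le f_\theta\le3d/\tau$ and $-2d\le g_z\le0$. Moreover,
$$f_\theta(u)+g_z(u)+\|z\|^2\ \begin{cases}\ge2\delta^2&\text{if }\theta_z(u_1-z_1)\ge0,\\=\delta^2&\text{if }u=z-\theta_z\delta\mathbf e_1.\end{cases}\tag{13}$$

*Step 2: placing the two functions at different tail levels.* Put $A=\epsilon/(\delta^2\phi(p))$ and $B=\epsilon/(\delta^2\phi(q))$. Condition (b) gives $A\le B\le\tau/(24d)$. Let $\mathcal D_{\theta,z}$ be the law of the random function
$$F(x)=\mathbf 1\{U\le p\}\big(Z+Af_\theta(x/\tau)\big)+\mathbf 1\{U\le q\}\big(\tfrac12+Bg_z(x/\tau)\big).$$
This function is convex, $\frac14$-Lipschitz and $[0,1]$-valued. Let $\Xi$ be the compact space of all such functions with the supremum metric. The cost
$$J(x,F)=\tfrac12F(x)+\tfrac\nu2\|x\|^2$$
takes values in $[0,1]$, satisfies Assumption 2 with $L_0=1$, and is $\nu$-strongly convex.

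For every $x$, the value $F(x)$ is zero when $U>p$, lies in $[1/4,1/2]$ when $q<U\le p$, and lies in $[2/3,1]$ when $U\le q$. Within each of the last two cases, the outcomes are ordered by $Z$. Thus $Af_\theta$ shifts exactly the worst $p$-fraction, and $Bg_z$ shifts exactly the worst $q$-fraction, without changing the order of outcomes.

An order-preserving shift of the worst $p$-fraction by $a$ adds $a\min\{1,p/\alpha\}$ to $\mathrm{CVaR}_\alpha$. Since $\rho$ is spectral, it adds $a\phi(p)$ to $\rho$. The objective under $\mathcal D_{\theta,z}$ is therefore
$$C(x)=\text{constant}+\frac\epsilon{2\delta^2}(f_\theta+g_z)(x/\tau)+\frac\nu2\|x\|^2.$$
Compare $x$ with the point $\tau(z-\theta_z\delta\mathbf e_1)$. By (13),
$$\theta_z(x_1/\tau-z_1)\ge0\quad\Longrightarrow\quad C(x)-\min C\ge\frac\epsilon2-\frac{\nu d\tau^2}2\ge\frac\epsilon4.\tag{14}$$

*Step 3: the drift.* Form $\lfloor T/m\rfloor$ blocks of length $m$, and keep the last distribution during any remaining iterations. Group the blocks into sweeps of $k^d$ blocks, where the last sweep may be incomplete. Each sweep draws a fresh uniform $\theta$. Its blocks use the distributions $\mathcal D_{\theta,z}$, with distinct points $z$ taken in a fixed order.

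Couple consecutive distributions by using the same $(U,Z)$. Changing $z$ costs at most $2dqB$ in $W_1$. This never happens if $m=T$. Otherwise it happens at most $T/m$ times, and (c) bounds the total by $32c_0V_D$.

Changing $\theta$ costs at most $3\delta^2pA$. This never happens if $k^d\ge T$. Otherwise it happens at most $T/(mk^d)$ times, and (d) bounds the total by $3c_0V_D$. Thus Assumption 1 holds for every realization of the signs.

*Step 4: information.* Associate with each block $b$ the sign $\theta_z$ of its own grid point in its own sweep. Let $N_b$ count the observations taken during that sweep with $x_t/\tau\in\mathcal B_z$. No other observation within the blocks has a conditional law that depends on this sign. Since the balls are disjoint,
$$\sum_bN_b\le nm\lfloor T/m\rfloor.$$
Flipping the sign shifts $F(x)$ by at most $3\delta^2A$ on $\{U\le p\}$. By (6), we may take $\mathsf h=78\sqrt p\,\epsilon/\phi(p)$, and (a) gives $\mathsf h\sqrt{2nm}\le1/2$.

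Each action in block $b$ defines a guess of the block's sign: guess $+1$ if its first coordinate is below $\tau z_1$, and $-1$ otherwise. A wrong guess implies the premise of (14). Apply Lemma 3 conditionally on all other signs, and average over those signs and over blocks using Jensen's inequality. The average probability of a wrong guess is at least
$$\tfrac12\big(1-\mathsf h\sqrt{2nm}\big)\ge\tfrac14.$$
The blocks contain at least $T/2$ iterations. By (14), the expected regret is at least $T\epsilon/32$, and some realization of the signs attains this bound. ∎
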